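# The Optimal One-Pass Ratio for Fair Submodular Maximization over a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the elements of a rank-$k$ matroid arrive in a stream, and that each belongs to one of $C$ groups. Keeping one basis per group suffices to find an independent set that meets given lower and upper bounds on every group. We ask how much of a monotone submodular objective such a reservoir can preserve. We show that suitably weighted reservoirs lose only a factor $O(\sqrt{kC})$, and that no efficient one-pass algorithm does better, up to logarithmic factors. More generally, if the bounds may be missed by $s$ elements in total, the optimal ratio is $\min\{\sqrt{kC/(s+1)},\,k/(s+1)\}$ up to logarithmic factors. For two groups, exact fairness at a constant ratio requires $2^{\Omega(k)}$ memory in one pass, even with unlimited computation, but only $O(k)$ memory in two passes.

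## 1 Introduction

A summary of a large dataset is often required to represent every demographic group in the data. A standard model measures the quality of the summary by a monotone submodular function $f$ and imposes a matroid constraint of rank $k$. The ground set is divided into colors $V_1,\dots,V_C$, and the summary must contain between $\ell_c$ and $u_c$ elements of each color $c$. This problem is called fair matroid monotone submodular maximization (FMMSM).

El Halabi, Fusco, Norouzi-Fard, Tardos and Tarnawski [EFNTT23] introduced FMMSM in the streaming setting. They found that feasibility is cheap: their algorithm Fair-Reservoir keeps a maximal independent set of each color, and these at most $kC$ elements always contain a feasible solution. For modular objectives, a greedy reservoir even contains an optimal one. For submodular objectives, their guarantees require either memory exponential in $k$ or halving the lower bounds. They also propose an exactly fair one-pass heuristic based on the reservoir, which does well in experiments but has no worst-case guarantee.

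This raises the question that we study. *How much submodular value can a fair reservoir retain, and can any other small summary retain more?*

### 1.1 Our contribution

We determine the best one-pass ratio as a function of the rank, the number of colors and the permitted violation. Violation is measured as in the experiments of [EFNTT23]:
$$\operatorname{err}(S)=\sum_c\max\{|S\cap V_c|-u_c,\ \ell_c-|S\cap V_c|,\ 0\}.$$
An algorithm is *$s$-fair* if its output $S$ is independent and has $\operatorname{err}(S)\le s$. It has *ratio* $\rho\ge1$ if $\mathbb E f(S)\ge f(\mathrm{OPT})/\rho$ on every instance, where $\mathrm{OPT}$ is the best exactly fair independent set. Throughout, $2\le C\le k$, and we write
$$\rho(x)=\min\left\{\sqrt{kC/x},\ k/x\right\}.$$
Let $\Delta$ be the ratio between the largest and the smallest nonzero value of a singleton.

Our first result is an algorithm. Its parameter $r$ controls the memory.

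**Theorem 1.1.** *For all integers $r\ge1$ and $s\ge0$ with $r+s\le k$, there is a deterministic one-pass $s$-fair algorithm for FMMSM with ratio $O(\rho(r+s))$. It stores $O(kC\log k)^r\cdot\log(k\Delta)$ elements, runs in time polynomial in this number and the stream length, and never violates an upper bound.*

With $r=1$ and $s=0$, we obtain exact fairness and ratio $O(\sqrt{kC})$ using the memory of Fair-Reservoir times logarithmic factors. To our knowledge, the only earlier guarantee for exact fairness in polynomial memory was the ratio $k$, obtained by running the modular algorithm of [EFNTT23] on the singleton values.

We then prove a matching impossibility result.

**Theorem 1.2.** *Let $M,Q\ge1$ be integers and let $\lambda=\lceil\log_2(k^3Q)\rceil$. Consider a randomized one-pass $s$-fair algorithm that stores at most $M$ elements and makes at most $Q$ oracle queries on streams of length at most $2k^3M$. Its ratio is*

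1. *$\Omega\big(\sqrt{k/(s+\lambda)}\big)$, already for two colors and a laminar matroid;*
2. *$\Omega\big(\rho(s+\lambda)/\lambda\big)$ for $C$ colors.*

*Both bounds hold on instances with $\Delta=1$.*

For polynomial time and $\operatorname{poly}(k)$ memory we have $\lambda=O(\log k)$. The optimal ratio is therefore $\rho(s+1)$ up to a factor $O(\log^2k)$, for all $k$, $C$ and $s<k$.

For a constant number of colors the bounds are closer. They match up to a constant once $s\ge\log k$, so a violation of $\varepsilon k$ costs a factor $\Theta(1/\sqrt\varepsilon)$. They also match up to $O(\sqrt{\log k})$ when time and memory are $k^{O(r)}$, which covers the whole range from polynomial to exponential resources.

Theorem 1.2 limits the number of queries. Without this limit we prove a weaker polynomial bound, whose exponent we do not claim to be optimal.

**Theorem 1.3.** *Every randomized one-pass $s$-fair algorithm that stores at most $M\ge2$ elements has ratio $\Omega\big((k/(s+\log M))^{1/5}\big)$. This holds with unlimited computation and queries, for two colors and a partition matroid.*

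Hence the memory of the $(1/2-\eta)$-approximation in [EFNTT23, Theorem 1.1] cannot be reduced to $2^{o(k)}$, even for a binary attribute and with $o(k)$ violations. Finally, we show that a second pass removes the dependence of the ratio on $k$.

**Theorem 1.4.** *There is a deterministic polynomial-time two-pass algorithm for FMMSM that is exactly fair, stores $O(kC)$ elements, and has ratio $4C$.*

### 1.2 Related work

Under a cardinality constraint, exact fairness and a constant ratio are achievable in one pass with $O(k)$ memory [EMNTT20]. Under a matroid constraint without fairness, one pass gives a $0.3178$-approximation [FLNSZ22], which is optimal for near-linear memory [HMM26].

Later work on FMMSM has concentrated on the centralized setting. El Halabi et al. [ETNV24] obtain a $(1-1/e)$-approximation that is fair in expectation. Mahabadi, Sarkar and Tarnawski [MST26] obtain an $\Omega(\varepsilon)$-approximation that meets a $1-\varepsilon$ fraction of each lower bound in expectation. The branch $k/x$ of $\rho$ is a linear trade-off of the same kind, and the square-root branch is the new part of Theorem 1.1. Chekuri et al. [CRSVZ26] achieve exact fairness with a logarithmic ratio in quasi-polynomial time. For constant $C$, they also give a $(1/2-O(\varepsilon))$-approximation that meets a $1-\varepsilon$ fraction of each lower bound. By Theorem 1.2, this guarantee must drop to $O(\sqrt\varepsilon)$ for efficient one-pass algorithms.

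We use several known ideas. The exchange argument for reservoirs is from [EFNTT23]. The search tree in Section 4.1 is a depth-limited version of the exponential-memory algorithms of [HKMY22, EFNTT23]. Admitting elements only partially also appears in [FKK18, FLNSZ22]. The objective in Section 3 is a planted function of the type used in [GHIM09, SF11], which we couple with a structure planted in the constraint. Appendix A combines the matroids of Balcan and Harvey [BH18] with a hiding idea from lower bounds for composable core-sets [IMMM14].

## 2 Preliminaries

The function $f:2^V\to\mathbb R_+$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. The matroid $\mathcal I$ has rank function $\operatorname{rk}$, and a set $I$ *spans* $e$ if $\operatorname{rk}(I+e)=\operatorname{rk}(I)$. A set is *feasible* if it is independent and meets all fairness bounds. We assume that a feasible set exists. The upper bounds alone define a partition matroid $\mathcal I^C$.

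**Streaming model.** Elements arrive with their colors in adversarial order. Memory is the number of stored elements, and only stored elements can be output. Our algorithms query $f$ and $\mathcal I$ only on stored elements and the current element. Our impossibility results allow more: the algorithm knows the fairness bounds in advance, may keep unlimited side information, and may query any set of elements that have already arrived.

**Reservoirs.** Fair-Reservoir adds each arriving element $e$ of color $c$ to a set $I_c$ whenever $I_c+e\in\mathcal I$. Thus $I_c$ spans $V_c$. The next lemma isolates the exchange step of [EFNTT23, Lemma 4.1].

**Lemma 2.1.** *Let $P$ be feasible, let $o\in P\cap V_c$, and let $I\subseteq V_c$ span $o$. Then $P-o+y$ is feasible for some $y\in I\setminus(P-o)$.*

*Proof.* The set $P-o$ does not span $o$, so it fails to span some $y\in I$. Then $P-o+y$ is independent and has the same color counts as $P$. ∎

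A feasible set of maximum weight can be computed in polynomial time [EFNTT23, Appendix C]. This gives the following consequence.

**Corollary 2.2.** *Given $X$ and the final sets $I_c$, one can decide in polynomial time whether $X$ is contained in a feasible set, and if so find one inside $X\cup\bigcup_cI_c$.*

*Proof.* If $P\supseteq X$ is feasible, apply Lemma 2.1 to each element of $P\setminus X$ in turn. This yields a feasible superset of $X$ inside $X\cup\bigcup_cI_c$. To find one, maximize the weight that is $1$ on $X$ and $0$ elsewhere. ∎

**Other tools.** For $p\in\{1,2\}$, monotone submodular maximization over the intersection of $p$ matroids has a deterministic one-pass algorithm with ratio $4p$. Its memory is linear in the largest size of a solution [CK15, CGQ15].

We also use two Chernoff bounds. If $Z$ is a sum of independent $[0,1]$-valued variables, then
$$\Pr[Z\ge x]\le2^{-x}\ \text{ for }x\ge6\,\mathbb EZ,\qquad \Pr[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/8}.\tag{1}$$

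## 3 One-pass Impossibility Results

In this section we prove Theorem 1.2. The proof of Theorem 1.3 is in Appendix A. Put $\sigma=s+\lambda$. Colors that a construction does not use are empty and have zero bounds.

Each hard stream consists of a fixed *head* $X$, with a fixed order and coloring, followed by a *tail*. The fairness bounds are also fixed. Each element of $X$ is *marked* independently with probability $\pi$. Independently of the marks, we draw a set $O\subseteq X$ of $t\le k$ *special* elements. An element is *free* if it is marked or special. Let $D$ be the set of marked elements that are not special, and define
$$f(S)=\min\big\{t,\ |(S\cap X)\setminus D|+\min\{\sigma,|S\cap D|\}\big\}.$$
This is the rank function of a laminar matroid. It has $f(O)=t$ and $\Delta=1$.

While the head arrives, the oracles are unlikely to reveal anything about $D$ or $O$. The tail then forces the solution to take its head elements from the free ones. Among those, only $O$ has large value.

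**Lemma 3.1.** *Suppose that a random instance of this form satisfies the following conditions.*

- *(a) $\pi t\le\sigma/6$, and each element is special with probability at most $1/(kM)$.*
- *(b) There is a fixed matroid $\mathcal I_0$ on $X$ such that, for each fixed $S\subseteq X$, the matroids $\mathcal I$ and $\mathcal I_0$ disagree on $S$ with probability at most $k2^{-\lambda}$.*
- *(c) $O$ is contained in a feasible set, and every independent $S$ with $\operatorname{err}(S)\le s$ contains at most $2s$ non-free elements of $X$.*

*Then every algorithm as in Theorem 1.2 has ratio at least $t/(5\sigma)$.*

*Proof.* Let $f_0(S)=\min\{t,|S|\}$. Fix $S\subseteq X$ and a subset $S'\subseteq S$ of size $f_0(S)$. By (a) and (1), $S'$ has fewer than $\sigma$ marked elements except with probability $2^{-\lambda}$. In that case $f(S')=|S'|$, and so $f(S)=f_0(S)$.

Fix the random bits of the algorithm. Run it on the head with the oracles $f_0$ and $\mathcal I_0$, stopping it if it is about to exceed its memory or query limit. The queries of this run and its final set $B$ of stored elements do not depend on the random instance.

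With probability at least $1-Q(k+1)2^{-\lambda}\ge1-1/k$, the true oracles give the same answers to all these queries. The true run then also holds $B$ at the end of the head. By (a), $B$ meets $O$ with probability at most $1/k$. Hence, with probability at least $1-2/k$, the output has no special element, and by (c) its value is at most $\sigma+2s$.

Since $f\le t\le k$, the expected value is at most $\sigma+2s+2\le5\sigma$. Every instance in the distribution has optimum $t$, and the lemma follows by averaging. ∎

We first apply the lemma with two colors.

*Proof of Theorem 1.2, part 1.* We may assume that $k\ge196\sigma$, as the claim is otherwise trivial. Set $t=\lfloor\sqrt{k\sigma}/7\rfloor$ and $\pi=8t/k$. Then $t\ge\lambda$, $\pi<1$ and $\pi t\le8\sigma/49<\sigma/6$. The head consists of $k^2M$ red elements, and $O$ is a uniformly random $t$-subset of it. This gives (a).

The tail consists of $k-t$ blue elements, none of them free. The bounds require exactly $t$ red and $k-t$ blue elements. A set is independent if it has at most $k$ elements, of which at most $k-t$ are non-free.

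Let $\mathcal I_0$ be the uniform matroid of rank $k$. Sets of more than $k$ elements are dependent in both matroids. Any other $S\subseteq X$ lies in a fixed $k$-subset of $X$. By (1), that subset has at least $t$ marked elements except with probability $e^{-t}\le2^{-\lambda}$, and in that case $S\in\mathcal I$. This gives (b).

The union of $O$ and the tail is feasible. An independent set with $\operatorname{err}\le s$ has at least $k-t-s$ blue elements, and hence at most $s$ non-free red ones. This gives (c), and Lemma 3.1 yields the ratio $t/(5\sigma)=\Omega(\sqrt{k/\sigma})$. ∎

With many colors, we spread $O$ over a hidden subset of them. Each color then needs fewer free elements. The marks become rarer, which permits a larger $t$.

*Proof of Theorem 1.2, part 2.* We may assume that $C\ge13$, by part 1, and that $k\ge196\sigma$. Set
$$m=\min\left\{\left\lfloor\frac{C-1}{12}\right\rfloor,\left\lfloor\frac{k}{196\sigma}\right\rfloor\right\},\qquad p=\left\lfloor\frac{\sqrt{k\sigma/m}}{14\lambda}\right\rfloor,\qquad t=mp.$$
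Then $p\ge\lfloor\sigma/\lambda\rfloor\ge1$, $t\le k/196$ and $t/\sigma=\Theta(\rho(\sigma)/\lambda)$. We may also assume that $t\ge\sigma$, as the claim is otherwise trivial. Next, set
$$H=k-12t,\qquad K=H+t,\qquad d=\left\lfloor\frac k{2\lambda}\right\rfloor,\qquad\pi=\frac{8p\lambda}d.$$
We have $K\le2H$, $H/d\ge\lambda$ and $d\ge k/(4\lambda)$. Hence $\pi t\le32mp^2\lambda^2/k\le32\sigma/196<\sigma/6$. In particular, $\pi<1$ and $p<d$.

*The stream.* The head has $12m$ colors with $k^2M$ elements each. These colors are arranged in $m$ blocks of twelve. Let $T$ contain one color from each block, chosen uniformly and independently. Let $O$ contain $p$ uniformly random elements of each color in $T$. This gives (a).

The tail has $H$ elements of one further color, blue. It also has $p$ elements of each head color outside $T$, and these are coloops of the matroid. The bounds require exactly $H$ blue elements and exactly $p$ elements of each head color.

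*The matroid.* Each element other than a coloop supplies one unit of flow to the following network.

- The sink absorbs at most $K$ units. A hub $z$ has an arc of capacity $H$ to the sink, and every blue element has an arc to $z$.
- Every head element of color $c$ has an arc to a node $\alpha_c$.
- If $c\notin T$, then $\alpha_c$ has an arc of capacity $d$ to the sink.
- If $c\in T$, then $\alpha_c$ has an arc of capacity $d-p$ to $z$. The free elements of color $c$ also have arcs to a node $\beta_c$, which has an arc of capacity $p$ to the sink.

A set is independent if the units it supplies can be routed simultaneously. This defines a gammoid with $11t$ added coloops, whose rank is at most $K+11t=k$. The union of $O$ and the tail is feasible, as we can route $O$ through the nodes $\beta_c$. It has $k$ elements, so the rank is exactly $k$.

*Condition (b).* Let $\mathcal I_0$ be the laminar matroid of sets $S\subseteq X$ with $|S|\le K$ and $|S\cap V_c|\le d$ for all $c$. Every independent subset of $X$ belongs to $\mathcal I_0$. Conversely, fix $S\in\mathcal I_0$ and consider two events:

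- each $S\cap V_c$ has at most $d-p$ unmarked elements;
- $\sum_{c\in T}|S\cap V_c|\le H$.

Suppose that both hold. For each $c\in T$, route as many free elements as possible through $\beta_c$. At most $d-p$ elements of color $c$ remain, and they go through $\alpha_c$. The hub receives at most $H$ units, so $S\in\mathcal I$.

For a given color, the first event fails with probability at most $\Pr[\operatorname{Bin}(d,\pi)<p]\le e^{-p\lambda}$. For the second event, $\sum_{c\in T}|S\cap V_c|/d$ is a sum of independent $[0,1]$-valued variables, one per block. Its mean is at most $K/(12d)\le H/(6d)$, so the event fails with probability at most $2^{-H/d}$. The total failure probability is at most $(12m+1)2^{-\lambda}\le k2^{-\lambda}$.

*Condition (c).* Let $S$ be independent with $\operatorname{err}(S)\le s$. Its blue elements use at least $H-s$ units of the hub. Hence $S$ has at most $s$ non-free elements with colors in $T$. Its elements that are blue or have a color in $T$ use at least $K-s$ units of the sink. Hence $S$ has at most $s$ head elements with colors outside $T$. This gives (c), and Lemma 3.1 completes the proof. ∎

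## 4 Streaming Algorithm

In this section we prove Theorems 1.1 and 1.4. Put $b=r+\lfloor s/2\rfloor$, so that $(r+s)/2\le b\le k$.

The one-pass algorithm runs Fair-Reservoir and three other routines in parallel. Two of them compete with the best $b$ elements of $\mathrm{OPT}$. The third handles an optimum whose value is spread over many elements. Each routine proposes candidates, and the algorithm returns the best one. We denote its value by $\mathrm{ALG}$. An arbitrary feasible set from the reservoir is also a candidate.

Two of the routines depend on a *scale* $a\in\{2^i:i\in\mathbb Z\}$. The copy for scale $a$ receives only the elements with
$$a/(4k)\le f(e)\le a.\tag{2}$$
A copy is created when it first receives an element, so there are $O(\log(k\Delta))$ copies. In the analysis, a copy that is never created counts as an empty one.

### 4.1 Competing with a few elements of the optimum

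The first routine uses the violation budget.

**Lemma 4.1.** *With $O(k)$ additional memory, one can find a candidate $S\in\mathcal I\cap\mathcal I^C$ with $\operatorname{err}(S)\le s$ such that $f(S)\ge f(R)/8$ for every $R\subseteq\mathrm{OPT}$ with $|R|\le\lfloor s/2\rfloor$.*

*Proof.* Run the two-matroid streaming algorithm on $\mathcal I^C$ and the truncation of $\mathcal I$ to rank $\lfloor s/2\rfloor$. Its output $X$ has $f(X)\ge f(R)/8$. Let $P$ be a feasible set from the reservoir. By augmentation, deleting at most $|X|$ elements of $P\setminus X$ from $P\cup X$ restores independence in $\mathcal I$. Deleting at most $|X|$ more restores independence in $\mathcal I^C$. The resulting set contains $X$ and misses at most $s$ elements of $P$. ∎

The second routine uses memory instead. For each scale $a$, it grows a tree whose nodes are sets, starting from the root $\emptyset$. A node $S$ with $|S|<r$ has an initially empty set $I_{S,c,v}$ for each color $c$ and each power of two $v$.

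When an element $e$ of color $c$ is received, consider every existing node $S$ with $|S|<r$ and $f(e\mid S)\ge a/(4k)$. Let $v$ be the largest power of two not exceeding $f(e\mid S)$. If $I_{S,c,v}+e\in\mathcal I$, add $e$ to $I_{S,c,v}$ and create the child $S+e$. After the stream, every node that lies in a feasible set is completed to a candidate by Corollary 2.2.

Only $O(\log k)$ values of $v$ occur, so the tree has $O(kC\log k)^r$ nodes.

**Lemma 4.2.** *For every $R\subseteq\mathrm{OPT}$ with $|R|\le r$, some feasible candidate has value at least $f(R)/6$.*

*Proof.* Assume that $f(R)>0$, and take the scale with $f(R)\le a<2f(R)$. We process $R$ in arrival order and maintain a node $S$ and a feasible set $P$. The set $P$ contains $S$ and all unprocessed elements of $R$. The node $S$ exists before any unprocessed element arrives. Initially $S=\emptyset$ and $P=\mathrm{OPT}$.

Let $o$ be the next element, of color $c$. If $f(o\mid S)<a/(4k)$, change nothing. Otherwise $o$ satisfies (2), and just after its arrival it is spanned by a set $I_{S,c,v}$ with $v>f(o\mid S)/2$. Apply Lemma 2.1 to this set, as it is at that moment, to obtain $y$. Replace $P$ by $P-o+y$ and $S$ by its child $S+y$. The invariants are preserved, and $f(S)$ grows by at least $v$.

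For the final node $S$, submodularity gives
$$f(R)\le f(S)+\sum_{o\in R}f(o\mid S)\le f(S)+2f(S)+a/4.$$
Since $a/4<f(R)/2$, we get $f(S)\ge f(R)/6$. As $S\subseteq P$, this node is completed to a candidate. ∎

### 4.2 The layered reservoir

We would like to assign weights to the elements and keep one reservoir for each color and weight class. By Lemma 2.1, the reservoirs would then contain a feasible set as heavy as $\mathrm{OPT}$. The natural weight of an element is its marginal value with respect to everything stored so far. However, the stored set is much larger than a solution. It can cover all the value of $\mathrm{OPT}$ with elements that later prove unusable.

We therefore let stored elements cover value slowly. We maintain nested layers $A_1\supseteq\dots\supseteq A_L$ and weigh an element by its average marginal value over the layers. A stored element of weight $v$ enters just enough layers to raise their average value by $v/q$. The parameters are
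$$q=\big\lceil\sqrt{kC/b}\,\big\rceil,\qquad L=8kq,\qquad\gamma=a/b,$$
and we call the numbers $\gamma,\gamma/2,\gamma/4,\dots$ *levels*.

**Algorithm 1: Layered-Reservoir at scale $a$**

1. Set $A_1,\dots,A_L\leftarrow\emptyset$, and $I_{c,v}\leftarrow\emptyset$ for all colors $c$ and levels $v$.
2. For each element $e$ that satisfies (2), with color $c$:
   - Set $w(e)\leftarrow\frac1L\sum_{i=1}^Lf(e\mid A_i)$. If $w(e)<a/(4k)$, skip $e$.
   - Let $v(e)$ be the largest level not exceeding $w(e)$. If $I_{c,v(e)}+e\notin\mathcal I$, skip $e$.
   - Let $j$ be the smallest index with $\sum_{i\le j}f(e\mid A_i)\ge Lv(e)/q$.
   - Add $e$ to $I_{c,v(e)}$ and to $A_1,\dots,A_j$.
3. Return a feasible set $Y_a\subseteq A_1\cup\bigcup_cI_c$ that maximizes $\sum_{e\in Y_a\cap A_1}v(e)$, where the $I_c$ are the sets kept by Fair-Reservoir.

The index $j$ exists because $w(e)\ge v(e)$. Every level that is used exceeds $a/(8k)$, so a copy stores $O(kC\log k)$ elements. The layers are represented by recording $j$ for each element of $A_1$. Below, $v(Y)$ denotes $\sum_{e\in Y}v(e)$.

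The analysis rests on two properties: heavy sets are valuable, and the layers have small average value.

**Lemma 4.3.** *At the end of the stream, every $Y\subseteq A_1$ satisfies $f(Y)\ge v(Y)/q$. Moreover, $\frac1L\sum_if(A_i)\le4qa$.*

*Proof.* For $e\in A_1$, let $g(e)$ be the sum $\sum_{i\le j}f(e\mid A_i)$ computed when $e$ was inserted. Each term is at most $f(e)\le a$, and $a<8kv(e)=Lv(e)/q$. By the minimality of $j$,
$$Lv(e)/q\le g(e)\le2Lv(e)/q.$$
By submodularity, $f(Y\cap A_i)$ is at least the sum of the marginal values with which the elements of $Y\cap A_i$ entered $A_i$. Hence
$$Lf(Y)\ge\sum_if(Y\cap A_i)\ge\sum_{e\in Y}g(e)\ge Lv(Y)/q.$$

For the second claim, each $I_{c,v}$ has at most $k$ elements and the levels sum to $2\gamma$. Thus $v(A_1)\le2kC\gamma\le2q^2a$, and
$$\frac1L\sum_if(A_i)=\frac1L\sum_{e\in A_1}g(e)\le\frac{2v(A_1)}q\le4qa.\qquad∎$$

**Lemma 4.4.** *Suppose that $f(Y_a)\le a$ and that $f(R)\le a$ for every $R\subseteq\mathrm{OPT}$ with $|R|\le b$. Then $f(\mathrm{OPT})\le8qa$.*

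*Proof.* For every $o\in\mathrm{OPT}$, define $w(o)$ as in the algorithm, using the layers at the arrival of $o$. Split $\mathrm{OPT}$ into three sets:
$$O_0=\{o:w(o)<a/(4k)\},\quad O_1=\{o:a/(4k)\le w(o)<\gamma\},\quad O_2=\{o:w(o)\ge\gamma\}.$$
Each $o\in O_1\cup O_2$ satisfies (2), because $w(o)\le f(o)\le a$. It is therefore spanned by $I_{c,v(o)}$, where $c$ is its color.

Apply Lemma 2.1 to the elements of $\mathrm{OPT}$ one after another, using $I_{c,v(o)}$ for $o\in O_1\cup O_2$ and $I_c$ for $o\in O_0$. This produces a feasible subset of $A_1\cup\bigcup_cI_c$ whose weight is at least $v(O_1)+v(O_2)$. By the choice of $Y_a$ and Lemma 4.3,
$$v(O_1)+v(O_2)\le v(Y_a\cap A_1)\le qf(Y_a)\le qa.\tag{3}$$

For each final layer we have $f(O_0\cup O_1)\le f(A_i)+\sum_{o\in O_0\cup O_1}f(o\mid A_i)$. Layers only grow, so averaging over $i$ gives
$$f(O_0\cup O_1)\le4qa+\sum_{o\in O_0\cup O_1}w(o)\le4qa+a/4+2v(O_1).$$
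Every element of $O_2$ has level $\gamma=a/b$. Splitting $O_2$ into groups of at most $b$ elements gives
$$f(O_2)\le\lceil|O_2|/b\rceil\,a\le a+v(O_2).$$
Adding the last two bounds and using (3), we get $f(\mathrm{OPT})\le6qa+5a/4\le8qa$. ∎

We can now combine the three routines.

*Proof of Theorem 1.1.* Every candidate is independent, respects the upper bounds, and has $\operatorname{err}\le s$. The memory and time bounds follow from the descriptions of the routines.

Assume that $f(\mathrm{OPT})>0$. A subset of $\mathrm{OPT}$ with at most $b$ elements splits into two sets of sizes at most $\lfloor s/2\rfloor$ and $r$. By Lemmas 4.1 and 4.2, its value is at most $14\,\mathrm{ALG}$. Hence $f(\mathrm{OPT})\le14\lceil k/b\rceil\mathrm{ALG}$, and in particular $\mathrm{ALG}>0$.

Now take the scale with $14\,\mathrm{ALG}\le a<28\,\mathrm{ALG}$. Both hypotheses of Lemma 4.4 hold, so $f(\mathrm{OPT})\le224q\,\mathrm{ALG}$. The two bounds together give ratio $O(\rho(b))=O(\rho(r+s))$. ∎

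### 4.3 A second pass

After one pass, the reservoir tells us which sets can be completed. Within a single color, these sets have a simple structure.

**Lemma 4.5.** *For each color $c$, the subsets of $V_c$ that are contained in a feasible set form a matroid $\mathcal J_c$.*

*Proof.* Let $\mathcal N$ consist of the sets $X\subseteq V_c$ for which $X\cup B\in\mathcal I$ for some $B\subseteq V\setminus V_c$ with exactly $\ell_{c'}$ elements of each color $c'\ne c$. Define
$$\varphi(X)=\min_{J\subseteq\{1,\dots,C\}\setminus\{c\}}\Big(\operatorname{rk}\Big(X\cup\bigcup_{c'\in J}V_{c'}\Big)-\sum_{c'\in J}\ell_{c'}\Big).$$
We apply Rado's theorem on independent transversals [Sch03] to the contraction of $\mathcal I$ by $X$. It shows that $X\in\mathcal N$ if and only if $|X|\le\varphi(X)$, where the term $J=\emptyset$ expresses the independence of $X$. As $\mathcal N$ is downward closed, it consists of the sets $X$ with $|X'|\le\varphi(X')$ for all $X'\subseteq X$.

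The function $\varphi$ is integer-valued and monotone, and $\varphi(\emptyset)=0$ because a feasible set exists. It is submodular, being the minimum over $J$ of a function that is jointly submodular in $(X,J)$. Thus $\mathcal N$ is the matroid induced by $\varphi$ [Edm70].

Let $\mathcal J_c$ consist of the members of $\mathcal N$ with at most $u_c$ elements. This matroid contains $P\cap V_c$ for every feasible $P$, so its rank is at least $\ell_c$. Conversely, each of its members extends to a base, and that base together with its set $B$ is feasible. ∎

*Proof of Theorem 1.4.* Run Fair-Reservoir in the first pass. By Corollary 2.2, this provides a polynomial-time independence oracle for each $\mathcal J_c$. In the second pass, run the one-matroid streaming algorithm on each $\mathcal J_c$. It returns a set $X_c$ with $f(X_c)\ge f(\mathrm{OPT}\cap V_c)/4$. By subadditivity, the best $X_c$ has value at least $f(\mathrm{OPT})/(4C)$. Complete it to a feasible set using Corollary 2.2. ∎

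## References

- [BH18] M.-F. Balcan and N. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.*, 2018.
- [CGQ15] C. Chekuri, S. Gupta and K. Quanrud. Streaming algorithms for submodular function maximization. *ICALP*, 2015.
- [CK15] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Math. Program.*, 2015.
- [CRSVZ26] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696.
- [Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, 1970.
- [EFNTT23] M. El Halabi, F. Fusco, A. Norouzi-Fard, J. Tardos and J. Tarnawski. Fairness in streaming submodular maximization over a matroid constraint. *ICML*, 2023. arXiv:2305.15118.
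- [EMNTT20] M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos and J. Tarnawski. Fairness in streaming submodular maximization: algorithms and hardness. *NeurIPS*, 2020.
- [ETNV24] M. El Halabi, J. Tarnawski, A. Norouzi-Fard and T.-D. Vuong. Fairness in submodular maximization over a matroid constraint. *AISTATS*, 2024.
- [FKK18] M. Feldman, A. Karbasi and E. Kazemi. Do less, get more: streaming submodular maximization with subsampling. *NeurIPS*, 2018.
- [FLNSZ22] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson and R. Zenklusen. Streaming submodular maximization under matroid constraints. *ICALP*, 2022.
- [GHIM09] M. Goemans, N. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
- [HKMY22] C.-C. Huang, N. Kakimura, S. Mauras and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM J. Discrete Math.*, 2022.
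- [HMM26] M. Hajiaghayi, D. Mittal and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.
- [IMMM14] P. Indyk, S. Mahabadi, M. Mahdian and V. Mirrokni. Composable core-sets for diversity and coverage maximization. *PODS*, 2014.
- [MST26] S. Mahabadi, S. Sarkar and J. Tarnawski. Improved algorithms for fair matroid submodular maximization. arXiv:2601.09860.
- [Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- [SF11] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

## A Proof of Theorem 1.3

An algorithm with unlimited queries can discover a single planted structure. We therefore build exponentially many structures into one public objective, and let the tail select one of them.

Let $\mu=8\lceil s+\log_2M\rceil+16$, and let $\omega$ be the largest integer with $96\omega^5\mu\le k$. We may assume that $\omega\ge1$. Set $t=\omega^2\mu$, $h=\omega\mu$ and $N=2^{\mu/8}\ge4M$. The matroid is a partition matroid with $k$ parts of capacity one. Among these parts, fix $t$ disjoint blocks of $96\omega^3$ parts each.

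**Lemma A.1.** *There are sets $T_1,\dots,T_N$, each containing one part from every block, such that for every $J\subseteq\{1,\dots,N\}$ with $|J|\le4\omega$ and all subsets $B_j\subseteq T_j$,*
$$\Big|\bigcup_{j\in J}B_j\Big|\ge\sum_{j\in J}|B_j|-\frac{\mu|J|}4.\tag{4}$$

*Proof.* The difference $\sum_j|B_j|-|\bigcup_jB_j|$ is largest when $B_j=T_j$, so we only consider this case. Choose all parts uniformly and independently. For a fixed nonempty $J$, reveal its $t|J|$ choices one at a time. Each repeats an earlier choice with conditional probability at most $4\omega/(96\omega^3)$. The number of repetitions is therefore dominated by a binomial variable with mean $\mu|J|/24$.

By (1), inequality (4) fails with probability at most $2^{-\mu|J|/4}=N^{-2|J|}$. The sum of these probabilities over all nonempty $J$ is at most $\sum_{i\ge1}N^{-i}<1$. ∎

**The stream.** For every $j$ and every $x\in T_j$, the head contains a red element $(x,j)$ in part $x$. Choose an index $j^*$ uniformly at random. The tail contains one blue element in each part outside $T_{j^*}$. The bounds require exactly $t$ red and $k-t$ blue elements. The set $O=\{(x,j^*):x\in T_{j^*}\}$ together with the tail is feasible.

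**The objective.** Fix a set of *active* red elements, and let $B_j=\{x\in T_j:(x,j)\text{ is not active}\}$. For a set $Z$ of parts, define
$$\psi(Z,J)=\Big|Z\cup\bigcup_{j\in J}B_j\Big|-\sum_{j\in J}(|B_j|-\mu),\qquad\phi(Z)=\min\Big\{h,\ \min_{|J|\le2\omega}\psi(Z,J)\Big\}.$$
This is a rank function of the kind constructed in [BH18]. We verify the properties that we need.

**Lemma A.2.** *The function $\phi$ is monotone and submodular, with $\phi(\emptyset)=0$. For every $j$ and $Z$,*
$$\phi(Z)\le\mu+|Z\setminus B_j|\qquad\text{and}\qquad\phi(T_j\setminus B_j)=\min\{h,|T_j\setminus B_j|\}.$$

*Proof.* Monotonicity is clear. By (4), $\psi(Z,J)\ge3\mu|J|/4$ whenever $|J|\le4\omega$. Hence $\phi(\emptyset)=0$. It also follows that $\phi(Z)\le\psi(Z,J)$ for all $|J|\le4\omega$, because $\psi(Z,J)\ge h$ when $2\omega<|J|\le4\omega$.

The function $\psi$ is a coverage function minus a modular one, so it is jointly submodular in $(Z,J)$. If $\phi(Z_1)=h$ or $\phi(Z_2)=h$, the submodular inequality for $Z_1,Z_2$ follows from monotonicity. Otherwise, let $J_1,J_2$ attain the two minima. Then
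$$\phi(Z_1)+\phi(Z_2)\ge\psi(Z_1\cup Z_2,J_1\cup J_2)+\psi(Z_1\cap Z_2,J_1\cap J_2)\ge\phi(Z_1\cup Z_2)+\phi(Z_1\cap Z_2).$$

The bound $\phi(Z)\le\mu+|Z\setminus B_j|$ comes from $J=\{j\}$. For the last claim, let $Z=T_j\setminus B_j$ and note that $\psi(Z,\emptyset)=|Z|$. For $1\le|J|\le2\omega$, apply (4) to $J\cup\{j\}$. As the subset of $T_j$, use $T_j$ itself if $j\in J$, and $Z$ otherwise. In both cases,
$$\psi(Z,J)\ge|Z|+\mu|J|-\mu(|J|+1)/4\ge|Z|.\qquad∎$$

Now make each red element active independently with probability $1/\omega$. Let $Z(S)$ be the set of parts that contain an active element of $S$, and define $f(S)=\mathbb E\,\phi(Z(S))$. For each choice of active elements, $S\mapsto\phi(Z(S))$ is monotone and submodular. Hence so is $f$. Its restriction to the head does not depend on $j^*$.

**The optimum.** We have $Z(O)=T_{j^*}\setminus B_{j^*}$. The size of this set is binomial, with mean $h$ and variance at most $h$. By Lemma A.2,
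$$f(O)=\mathbb E\min\{h,|Z(O)|\}\ge h-\sqrt h\ge\omega\mu/2.$$

**The output.** Let $S$ be independent with $\operatorname{err}(S)\le s$. By Lemma A.2, $f(S)\le\mu+\mathbb E|Z(S)\setminus B_{j^*}|$. We bound the contribution of each red element of $S$ to this expectation.

- An element outside $O$ in a part $x\in T_{j^*}$ contributes only if both it and $(x,j^*)$ are active. This has probability $1/\omega^2$, and $S$ has at most $t$ such elements.
- An element in a part outside $T_{j^*}$ excludes the blue element of that part. Hence $S$ has at most $s$ such elements, each contributing at most $1$.
- An element of $O$ contributes at most $1$.

Thus $f(S)\le2\mu+s+|S\cap O|$. The elements stored at the end of the head are independent of $j^*$, so $\mathbb E|S\cap O|\le M/N\le1$. The expected value of the output is therefore at most $3\mu$, and the ratio is at least
$$\omega/6=\Omega\big((k/(s+\log M))^{1/5}\big).\qquad∎$$
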